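# A maximum principle for bilevel optimal control with an intermittently calm lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimistic bilevel optimal control problems with continuously differentiable data in which the follower solves a finite-dimensional program parametrized by the leader's final state. Benita and Mehlitz obtained a linearized maximum principle from partial calmness, upper level regularity, the lower level Mangasarian–Fromovitz constraint qualification (MFCQ) and inner semicontinuity of the solution map. We prove a normal maximum principle in which MFCQ is replaced by *intermittent calmness* of the single program that the follower solves at the optimal final state. The optimal value function may then be discontinuous. We keep partial calmness and impose a regularity condition and a compactness condition, both implied by the original hypotheses. For a level bounded follower with a unique and sharp solution, partial calmness can be dropped too.

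Both lower level conditions are exact in the class of regular, level bounded problems with continuously differentiable data. The Benita–Mehlitz multiplier rule holds for all partially calm problems sharing a given follower's program if and only if this program has a unique solution and is intermittently calm. It holds for all problems sharing that program if and only if the solution is unique and sharp.

**Keywords:** Optimal control, Bilevel programming, Pontryagin Maximum Principle, Calmness, Constraint qualifications, Optimal value function

## 1. Introduction and notations

This paper is concerned with the optimistic bilevel optimal control problem

$$
\begin{aligned}
Z(x,u,y):=F_0(x(T),y)+\int_0^T F_1(t,x(t),u(t),y)\,dt&\to\min_{x,u,y}\\
\dot x(t)=F(t,x(t),u(t)),\quad G(t,u(t))&\le 0\quad\text{a.e. on }[0,T]\\
x(0)=x_0,\quad H(x(T))=0,\quad y&\in\Psi(x(T)),
\end{aligned}\tag{1}
$$

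where $\Psi(z)\subseteq\mathbb R^k$ is the set of global solutions of

$$
f(z,y)\to\min_y,\qquad g(z,y)\le 0,\qquad h(z,y)=0.\tag{2}
$$

Our standing assumptions are those of Benita and Mehlitz [5]:

- all data are continuously differentiable, and $g$, $h$ take values in $\mathbb R^p$, $\mathbb R^q$;
- $T>0$ and $x_0\in\mathbb R^n$ are fixed;
- $x\in W^{1,\infty}([0,T],\mathbb R^n)$ and $u\in L^\infty([0,T],\mathbb R^m)$.

The main result of [5], Theorem 4.1 there, is a linearized maximum principle. It assumes partial calmness, upper level regularity, MFCQ with respect to $y$, and inner semicontinuity of $\Psi$. The last two assumptions make the optimal value function $\varphi$ of (2) locally Lipschitz continuous, and the proof relies on this. We determine what has to be required of the follower instead.

Section 2 introduces a regularity condition that is implied by the hypotheses of [5]. Section 3 introduces intermittent calmness: the follower's gain from violating the constraints by $r$ must be $O(r)$ along *one* sequence $r\downarrow0$, at *one* parameter. It also replaces inner semicontinuity by a compactness condition. Section 4 proves the maximum principle for regular, partially calm solutions under these two conditions. It contains [5, Theorem 4.1] and has variants without partial calmness. Section 5 shows that our conditions on the follower's program are necessary for the multiplier rule of [5]. The counterexamples there are only $C^1$, and we claim no exactness for smoother classes of data.

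Partial calmness is due to Ye and Zhu [19]. It was used for control problems in [18, 5] and, with state constraints, in [4]. The first-order conditions of this type that we know require Lipschitz continuity of $\varphi$ [19, 9, 11], its directional version [1], a Fréchet subgradient of $\varphi$ [12], or some convexity of the lower level [2]. Example 4.1 has none of these properties. Approaches that differentiate the follower's optimality system [20, 6, 3] need second derivatives and give different conditions.

Several ingredients are classical:

- Calmness of a single program and its relation to exact penalization are treated in [8]. Royset [17] uses lower level calmness at a point to study stability. Intermittent calmness is strictly weaker and does not yield an exact penalty.
- Moving a perturbed solution back to the reference parameter is a familiar device of sensitivity analysis [7].
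- Lower level Fritz John multipliers occur in generalized semi-infinite programming [15].
- Control variations built from Lyapunov's theorem go back to Halkin [13].
- The form of our converse follows the theorem of Gould and Tolle [10].

The passage from a linearized condition to a maximum condition is also standard. To our knowledge, the new contributions are the lower level hypotheses and their exactness.

We now fix the notation. Gradients and multipliers are row vectors. The norms $|\cdot|$ and $|\cdot|_1$ are the Euclidean norm and the sum norm. Let $\Gamma(z)$ be the feasible set of (2), and let
$$\Delta(z,y):=f(z,y)-\varphi(z).$$
Throughout, $(\hat x,\hat u,\hat y)$ is feasible for (1), and
$$\hat z:=\hat x(T),\quad \hat w:=(\hat z,\hat y),\quad J(y):=Z(\hat x,\hat u,y),\quad \hat Z:=J(\hat y).$$
The argument $[t]$ indicates evaluation along $(\hat x(t),\hat u(t),\hat y)$. For $\pi=(\pi_0,\lambda,\mu)$ and $y\in\Gamma(\hat z)$ we put $L(\cdot\,;\pi):=\pi_0f+\lambda g+\mu h$ and
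$$\Pi(y):=\{\pi\mid \pi_0\ge0,\ \lambda\ge0,\ \lambda g(\hat z,y)=0\},\qquad M(y):=\{\pi\in\Pi(y)\mid\nabla_yL(\hat z,y;\pi)=0\}.$$
An element of $M(\hat y)$ with $\pi_0=1$ is a *KKT multiplier*. Let $I$ be the set of indices active at $\hat w$. The linearized cone of $\operatorname{graph}(\Gamma)$ and its polar are
$$\mathcal L:=\{d\mid\nabla g_i(\hat w)d\le0\ (i\in I),\ \nabla h(\hat w)d=0\},$$
$$\mathcal L^\circ=\{\lambda\nabla g(\hat w)+\mu\nabla h(\hat w)\mid\lambda\ge0,\ \lambda g(\hat w)=0\}.$$

## 2. Regularity and variations of the control

Fix $\varepsilon\in(0,\infty]$ and put
$$U(t):=\{v\mid G(t,v)\le0,\ |v-\hat u(t)|\le\varepsilon\}.$$
Let $\mathcal U$ be the set of essentially bounded measurable selections of $U$. A triple $(x,u,y)$ is *admissible* if $u\in\mathcal U$, $x$ is the corresponding trajectory, $H(x(T))=0$ and $y\in\Gamma(x(T))$.

**Definition 2.1.** The point $(\hat x,\hat u,\hat y)$ is a *local solution of radius $\varepsilon$* if $Z(x,u,y)\ge\hat Z$ for all admissible triples with $y\in\Psi(x(T))$ and $\|x-\hat x\|_\infty+|y-\hat y|$ sufficiently small. It is *partially calm* if there is $\eta>0$ such that
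$$Z(x,u,y)+\eta\,\Delta(x(T),y)\ge\hat Z$$
for all admissible triples with $\|x-\hat x\|_\infty+|y-\hat y|+\Delta(x(T),y)$ sufficiently small.

The corresponding notions of [5] use neighbourhoods in $W^{1,\infty}\times L^\infty\times\mathbb R^k$. They imply ours for small $\varepsilon$, because $F$ is uniformly continuous on bounded sets. The choice $\varepsilon=\infty$ covers strong local solutions.

Given a row vector $b$ and $b_0\in\{0,1\}$, let $\vartheta$ solve
$$-\dot\vartheta=\vartheta\nabla_xF[t]-b_0\nabla_xF_1[t],\qquad\vartheta(T)=-b-b_0\nabla_zF_0(\hat w),\tag{3}$$
and put $\mathcal H(t,v):=\vartheta(t)F(t,\hat x(t),v)-b_0F_1(t,\hat x(t),v,\hat y)$. The *maximum condition for $(b,b_0)$* is
$$\mathcal H(t,\hat u(t))=\max_{v\in U(t)}\mathcal H(t,v)\quad\text{a.e. on }[0,T].\tag{4}$$

**Definition 2.2.** The point $(\hat x,\hat u,\hat y)$ is *regular* if the following conditions hold.

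- **(R1)** There is $C>0$ such that, for all $w=(z,y)$ near $\hat w$,
$$\operatorname{dist}(w,\operatorname{graph}(\Gamma))\le C\big(|\max\{g(w),0\}|+|h(w)|\big).$$
- **(R2)** If $(\xi_z,0)\in\mathcal L^\circ$ and (4) holds for $(\nu\nabla H(\hat z)+\xi_z,0)$, then $\nu=0$ and $\xi_z=0$.

Condition (R1) concerns the joint variable $(z,y)$. It holds if $g$ and $h$ are affine or satisfy MFCQ with respect to $(z,y)$, and it allows $\Gamma(z)$ to be empty for $z$ near $\hat z$.

Upper level regularity in the sense of [5] asks for $\tilde u\in L^\infty$ and a vector $\bar a$ with positive entries such that:

- (U1) $G[t]+\nabla_uG[t](\tilde u(t)-\hat u(t))+\bar a\le0$ a.e.;
- (U2) the solution of $\dot x=\nabla_xF[t]x+\nabla_uF[t]v$, $x(0)=0$, with $v=\tilde u-\hat u$ vanishes at $T$;
- (U3) this linear system is controllable;
- (U4) $\nabla H(\hat z)$ has full row rank.

**Lemma 2.1.**

(i) Under (U1), condition (4) yields $\lambda\in L^\infty$ such that, almost everywhere,
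$$\lambda(t)\ge0,\qquad\lambda(t)G[t]=0,\qquad\nabla_v\mathcal H(t,\hat u(t))=\lambda(t)\nabla_uG[t].$$

(ii) Conditions (U1)–(U4) imply (R2) if $H$ is absent or if MFCQ with respect to $y$ holds at $\hat w$. In the latter case (R1) holds too.

**Proof:** (i) The vector $\hat u(t)$ is a local maximizer of $\mathcal H(t,\cdot)$ subject to $G(t,\cdot)\le0$, and (U1) gives MFCQ for this problem. Hence multipliers $\lambda(t)$ exist, and they can be selected measurably. By (U1),
$$0\le\lambda(t)\bar a\le-\nabla_v\mathcal H(t,\hat u(t))(\tilde u(t)-\hat u(t)),\tag{5}$$
so $\lambda$ is essentially bounded.

(ii) Let $\nu,\xi_z$ be as in (R2). Since $b_0=0$, the right-hand side of (5) has integral zero by (3) and (U2). Thus $\lambda=0$ and $\vartheta\nabla_uF[t]=0$ a.e. Controllability gives $\vartheta(T)=0$, that is, $\nu\nabla H(\hat z)+\xi_z=0$. This settles the case without $H$.

Under MFCQ with respect to $y$, the inclusion $(\xi_z,0)\in\mathcal L^\circ$ forces $\xi_z=0$, and (U4) gives $\nu=0$. Moreover, MFCQ then holds with respect to $(z,y)$, which implies (R1). ∎

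For $u\in\mathcal U$ let $x^u$ solve
$$\dot x^u=\nabla_xF[t]x^u+F(t,\hat x,u)-F[t],\qquad x^u(0)=0.$$
Define $a(u):=x^u(T)$ and
$$c(u):=\nabla_zF_0(\hat w)a(u)+\int_0^T\big(\nabla_xF_1[t]x^u+F_1(t,\hat x,u,\hat y)-F_1[t]\big)\,dt.$$
Let $\mathcal K\subseteq\mathbb R^{n+1}$ be the convex cone generated by all pairs $(a(u),c(u))$. Integrating the derivative of $\vartheta x^u$ gives
$$b\,a(u)+b_0c(u)=\int_0^T\big(\mathcal H(t,\hat u(t))-\mathcal H(t,u(t))\big)\,dt.$$
If (4) fails, measurable selection provides some $u\in\mathcal U$ for which this integral is negative. Therefore
$$b\,a+b_0c\ge0\ \text{ for all }(a,c)\in\mathcal K\quad\Longrightarrow\quad\text{(4) holds for }(b,b_0).\tag{6}$$

**Lemma 2.2.** Let $u^1,\dots,u^N\in\mathcal U$. For small $s\in\mathbb R^N_+$ there are controls $u_s\in\mathcal U$ with trajectories $x_s$ such that $u_0=\hat u$, $x_s\to\hat x$ uniformly as $s\to0$, and
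$$(s,y)\mapsto\big(x_s(T),Z(x_s,u_s,y)\big)$$
is strictly differentiable at $(0,\hat y)$ relative to $\mathbb R^N_+\times\mathbb R^k$. Its derivative is
$$(s,e)\mapsto\Big(\sum_is_ia(u^i),\ \sum_is_ic(u^i)+\nabla J(\hat y)e\Big).$$

**Proof:** Put $\tilde F:=(F,F_1)$. By variation of constants, $(a(u),c(u))=\int_0^TP(t,u(t))\,dt$, where
$$P(t,v)=W(t)\big(\tilde F(t,\hat x(t),v,\hat y)-\tilde F[t]\big)$$
and $W$ is a continuous matrix function independent of $u$.

Apply Lyapunov's convexity theorem repeatedly to $\chi:=(1,P(\cdot,u^1),\dots,P(\cdot,u^N))$. This gives an increasing family of measurable sets $E_\alpha$, $\alpha\in[0,1]$, with $\int_{E_\alpha}\chi=\alpha\int_0^T\chi$. Let $u_s:=u^i$ on $E_{(i-1)/N+s_i}\setminus E_{(i-1)/N}$ and $u_s:=\hat u$ elsewhere.

These controls are uniformly bounded. The controls $u_s$ and $u_{s'}$ differ on a set of measure at most $T|s-s'|_1$, and
$$\int_0^T\big(P(t,u_s)-P(t,u_{s'})\big)\,dt=\sum_i(s_i-s_i')\big(a(u^i),c(u^i)\big).\tag{7}$$
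By Gronwall's lemma, $x_s$ exists for small $s$ and $\|x_s-x_{s'}\|_\infty=O(|s-s'|)$.

Split $\tilde F(t,x_s,u_s,y)-\tilde F(t,x_{s'},u_{s'},y')$ into
$$\big[\tilde F(t,x_s,u_s,y)-\tilde F(t,x_{s'},u_s,y')\big]+\big[\tilde F(t,x_{s'},u_s,y')-\tilde F(t,x_{s'},u_{s'},y')\big],$$
and let $(s,y),(s',y')\to(0,\hat y)$. Up to errors of $L^1$-norm $o(|s-s'|+|y-y'|)$, the following hold.

- The first bracket equals $\nabla_x\tilde F[t](x_s-x_{s'})+\nabla_y\tilde F[t](y-y')$, because the Jacobians converge in $L^1$.
- The second bracket equals $\tilde F(t,\hat x,u_s,\hat y)-\tilde F(t,\hat x,u_{s'},\hat y)$, because the error is uniformly small and vanishes where $u_s=u_{s'}$.

Variation of constants, (7) and the chain rule for $F_0$ now give the claim. ∎

**Lemma 2.3.** Let $(\hat x,\hat u,\hat y)$ be regular.

(i) The convex cone $\mathcal C:=\{(\nabla H(\hat z)a,\,(a,e)-d)\mid(a,c)\in\mathcal K,\ e\in\mathbb R^k,\ d\in\mathcal L\}$ is the whole space.

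(ii) Let $(a,c)\in\mathcal K$, $\nabla H(\hat z)a=0$ and $(a,e)\in\mathcal L$. Then there are $u^1,\dots,u^N\in\mathcal U$ and $\bar s\ge0$ with $(a,c)=\sum_i\bar s_i(a(u^i),c(u^i))$ and the following property. For all small $\tau>0$ there are
$$s(\tau)=\tau\bar s+o(\tau)\in\mathbb R^N_+,\qquad y(\tau)=\hat y+\tau e+o(\tau)$$
such that $(x_{s(\tau)},u_{s(\tau)},y(\tau))$ is admissible.

**Proof:** (i) Let $(\nu,\xi)$, with $\xi=(\xi_z,\xi_y)$, be nonnegative on $\mathcal C$. Then $\xi_y=0$, $\xi\in\mathcal L^\circ$, and $(\nu\nabla H(\hat z)+\xi_z)a\ge0$ on $\mathcal K$. By (6) and (R2), $(\nu,\xi)=0$. A convex cone with trivial dual cone is the whole space.

(ii) Choose finitely many controls whose pairs $(a(u^i),c(u^i))$ generate $(a,c)$ and suffice to represent all unit vectors and their negatives as elements of $\mathcal C$. With $s^+:=\max\{s,0\}$, put
$$X(s):=x_{s^+}(T)+\sum_i(s_i-s_i^+)a(u^i),\qquad \Xi(s,y):=\big(s,H(X(s)),X(s),y\big),$$
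and $D:=\mathbb R^N_+\times\{0\}\times\operatorname{graph}(\Gamma)$. By Lemma 2.2, $\Xi$ is strictly differentiable at $(0,\hat y)$.

We use two known facts. First, under (R1) the limiting normal cone to $\operatorname{graph}(\Gamma)$ at $\hat w$ is contained in $\mathcal L^\circ$ [14, Theorem 4.1]. Second, suppose that no nonzero limiting normal to the closed set $D$ at $\Xi(0,\hat y)$ annihilates the range of $\nabla\Xi(0,\hat y)$. Then, for some $C>0$,
$$\operatorname{dist}\big((s,y),\Xi^{-1}(D)\big)\le C\operatorname{dist}(\Xi(s,y),D)\quad\text{near }(0,\hat y),\tag{8}$$
see [16, Theorem 9.43 and Example 9.44].

An annihilating normal $(\gamma,\nu,\xi)$ satisfies $\gamma\le0$, $\xi\in\mathcal L^\circ$, $\xi_y=0$ and
$$(\nu\nabla H(\hat z)+\xi_z)\,a(u^i)=-\gamma_i\ge0.$$
By the choice of the controls, $(\nu,\xi)$ is nonnegative on the whole space. Thus $(\nu,\xi)=0$ and $\gamma=0$, so (8) holds. At $(s,y)=(\tau\bar s,\hat y+\tau e)$ the right-hand side of (8) is $o(\tau)$ by (R1). A nearest point of $\Xi^{-1}(D)$ has the required properties. ∎

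## 3. Intermittent calmness

We first replace inner semicontinuity.

**Definition 3.1.** A compact set $Y$ with $\hat y\in Y\subseteq\Psi(\hat z)$ is *attracting* if every sequence $(z_l,y_l)\to\hat w$ in $\operatorname{graph}(\Gamma)$ has a subsequence along which there are $y_l'\in\Psi(z_l)$ converging to a point of $Y$.

Inner semicontinuity of $\Psi$ at $\hat w$ makes $\{\hat y\}$ attracting. Call (2) *level bounded* if, for some $r>0$, the sets
$$\{y\in\Gamma(z)\mid f(z,y)\le\varphi(\hat z)+r\},\qquad|z-\hat z|\le r,$$
are uniformly bounded. In that case $Y=\Psi(\hat z)$ is attracting. Indeed, for large $l$ the level set at $z_l$ is compact and contains $y_l$. Hence some $y_l'\in\Psi(z_l)$ exists, and every cluster point of $(y_l')$ solves (2) at $\hat z$.

The next notions involve (2) only at $z=\hat z$. For $r>0$ put
$$\Psi_r:=\{y\mid f(\hat z,y)\le\varphi(\hat z)+r,\ \ g_i(\hat z,y)\le r,\ \ |h_j(\hat z,y)|\le r\ \text{ for all }i,j\}.$$

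**Definition 3.2.** A function $\theta:\mathbb R^k\to\mathbb R$ is *intermittently calm on $Y$* if there are a neighbourhood $V$ of $Y$, a constant $C\ge0$ and a sequence $r_l\downarrow0$ such that
$$\theta(y)\le\theta(\hat y)+Cr_l\qquad\text{for all }y\in\Psi_{r_l}\cap V\text{ and all }l.$$
The *follower* is intermittently calm on $Y$ if $\theta=-f(\hat z,\cdot)$ has this property. The solution $\hat y$ is *sharp* if $e=0$ is the only solution of
$$\nabla_yf(\hat w)e\le0,\qquad\nabla_yg_i(\hat w)e\le0\ \ (i\in I),\qquad\nabla_yh(\hat w)e=0.\tag{9}$$

**Lemma 3.1.** Let $Y$ be compact with $\hat y\in Y\subseteq\Psi(\hat z)$.

(i) The follower is intermittently calm on $Y$ if, at each point of $Y$, the constraints of (2) with $z=\hat z$ fixed admit a local error bound. This covers MFCQ with respect to $y$ and constraints affine in $y$.

(ii) The same conclusion holds if $f(\hat z,\cdot)$ and $g(\hat z,\cdot)$ are convex, $h(\hat z,\cdot)$ is affine, and a KKT multiplier exists.

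(iii) If the follower is intermittently calm on $Y$, then a KKT multiplier exists.

(iv) If $\hat y$ is sharp, then every $C^1$ function is intermittently calm on $\{\hat y\}$.

**Proof:** (i) Near a point of $Y$, each $y\in\Psi_r$ lies within $O(r)$ of $\Gamma(\hat z)$. Hence $f(\hat z,y)\ge\varphi(\hat z)-O(r)$. Finitely many such neighbourhoods cover $Y$.

(ii) For a KKT multiplier $(1,\lambda,\mu)$ we have $f(\hat z,y)\ge\varphi(\hat z)-\lambda g(\hat z,y)-\mu h(\hat z,y)$ for all $y$.

(iii) Otherwise Farkas' lemma gives a solution $e$ of (9) with $\nabla_yf(\hat w)e=-C-1$. For large $l$, the point $\hat y+r_le$ lies in $\Psi_{r_l}\cap V$ and violates the defining inequality.

(iv) By compactness of the unit sphere, there is $c>0$ such that
$$\max\{\nabla_yf(\hat w)e,\ \nabla_yg_i(\hat w)e\ (i\in I),\ |\nabla_yh_j(\hat w)e|\}\ge c|e|\quad\text{for all }e.$$
Thus $|y-\hat y|\le2r/c$ for $y\in\Psi_r$ close to $\hat y$. ∎

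Calmness in the sense of Clarke requires the follower's estimate for all small $r$. Our condition is strictly weaker.

**Example 3.1.** Let $b_l:=4^{-2^l}$. Choose a smooth $\chi$ with $0\le\chi\le1=\chi(1)$ and support in $(1/2,2)$. Minimize $-y^2$ subject to
$$g(y):=y^2\Big(1-\sum_{l\ge0}(1-b_l)\chi(y/b_l)\Big)\le0.$$
The function $g$ is $C^1$, and $0$ is the only feasible point. Since $g(b_l)=b_l^3$, the program is not calm.

Now let $r_l:=b_l^3/4$. If $g(y)\le r_l$, then $y$ lies in none of the intervals $(b_j/2,2b_j)$ with $j\le l$. Hence $y^2\le\max\{r_l,4b_l^4\}\le4r_l$, and the program is intermittently calm.

The following lemma takes the place of the subdifferential estimate for $\varphi$ in [5]. Define
$$\mathcal Z:=\big\{\pi_0\nabla f(\hat w)-(\nabla_zL(\hat z,y;\pi),0)\ \big|\ y\in Y,\ \pi\in M(y),\ |\pi|_1\le1\big\},\qquad\sigma(d):=\max_{\zeta\in\mathcal Z}\zeta d.$$
The set $\mathcal Z$ is compact and contains $0$, so $\sigma$ is finite, sublinear and nonnegative.

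**Lemma 3.2.** Let $Y$ be attracting, $d=(a,e)$, $\kappa>\sigma(d)$, $r_l\downarrow0$ and $\tau_l:=r_l/\kappa$. Suppose that
$$(z_l,y_l)=\hat w+\tau_ld+o(\tau_l)\in\operatorname{graph}(\Gamma).$$
Along a subsequence there are $y_l'\in\Psi(z_l)$ converging to some $y'\in Y$, and there is $e'\in\mathbb R^k$, such that
$$\pi_0\nabla f(\hat w)d-\nabla L(\hat z,y';\pi)(a,e')\le\sigma(d)|\pi|_1\qquad\text{for all }\pi\in\Pi(y').\tag{10}$$
Moreover, for large $l$ the points $y_l'':=y_l'-\tau_le'$ satisfy
$$y_l''\in\Psi_{r_l},\qquad\Delta(z_l,y_l)\le\varphi(\hat z)-f(\hat z,y_l'')+r_l.\tag{11}$$

**Proof:** Definition 3.1 provides $y_l'$ and $y'$. Consider the linear program of maximizing
$$\pi_0\nabla f(\hat w)d-\nabla_zL(\hat z,y';\pi)a$$
over the polytope $\{\pi\in\Pi(y')\mid|\pi|_1\le1\}$, subject to $\nabla_yL(\hat z,y';\pi)=0$. Its optimal value lies in $[0,\sigma(d)]$. By linear programming duality, the equation has a Lagrange multiplier $e'$. This gives (10) on the polytope, and by homogeneity on $\Pi(y')$.

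Inserting unit vectors into (10), we obtain
$$\nabla f(\hat w)d-\nabla f(\hat z,y')(a,e')\le\sigma(d),\quad-\nabla g_i(\hat z,y')(a,e')\le\sigma(d),\quad|\nabla h_j(\hat z,y')(a,e')|\le\sigma(d)$$
for all $j$ and all $i$ active at $(\hat z,y')$.

The points $(\hat z,y_l'')$ and $(z_l,y_l')$ both tend to $(\hat z,y')$, and their difference is $-\tau_l(a,e')+o(\tau_l)$. Hence every $C^1$ function $\psi$ satisfies
$$\psi(\hat z,y_l'')=\psi(z_l,y_l')-\tau_l\nabla\psi(\hat z,y')(a,e')+o(\tau_l).$$
This needs no estimate for the rate at which $y_l'$ converges. Since $y_l'\in\Gamma(z_l)$ and $\sigma(d)<\kappa$, it follows that $g_i(\hat z,y_l'')\le r_l$ and $|h_j(\hat z,y_l'')|\le r_l$ for large $l$. The inactive constraints hold by continuity. Finally,
$$f(z_l,y_l')=f(z_l,y_l)-\Delta(z_l,y_l)=\varphi(\hat z)+\tau_l\nabla f(\hat w)d-\Delta(z_l,y_l)+o(\tau_l).$$
Therefore $f(\hat z,y_l'')\le\varphi(\hat z)-\Delta(z_l,y_l)+r_l$ for large $l$. As $\Delta(z_l,y_l)\ge0$, both parts of (11) follow. ∎

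## 4. Pontryagin Maximum Principle

The conditions of [5] contain the following finite linear system in $\rho>0$, $\lambda_1,\lambda_2\ge0$ and $\mu_1,\mu_2$:
$$
\begin{gathered}
\lambda_1g(\hat w)=\lambda_2g(\hat w)=0,\qquad\nabla_yL(\hat w;1,\lambda_2,\mu_2)=0,\\
\nabla J(\hat y)+\nabla_yL(\hat w;\rho,\lambda_1,\mu_1)=0.
\end{gathered}\tag{12}
$$

**Theorem 4.1. (Pontryagin Maximum Principle)** Let $(\hat x,\hat u,\hat y)$ be a regular local solution of radius $\varepsilon$, and let $Y$ be attracting. Assume one of the following.

- **(A)** The solution is partially calm, and the follower is intermittently calm on $Y$.
- **(B)** $Y=\{\hat y\}$, the function $J$ is intermittently calm on $Y$, and (12) is solvable.

Then there are $\vartheta\in W^{1,\infty}$, a vector $\nu$, a multiplier $(\rho,\lambda_1,\mu_1)\in\Pi(\hat y)$, and points $y^0,\dots,y^n\in Y$ with $\pi^i\in M(y^i)$ and $\rho=\sum_i\pi_0^i$, such that the following hold.

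(i) *Adjoint condition:* for almost every $t$,
$$-\dot\vartheta(t)=\vartheta(t)\nabla_xF[t]-\nabla_xF_1[t].$$

(ii) *Maximum condition:* for almost every $t$, the vector $\hat u(t)$ maximizes
$$\vartheta(t)F(t,\hat x(t),v)-F_1(t,\hat x(t),v,\hat y)\quad\text{over }v\in U(t).$$

(iii) *Transversality condition:*
$$\vartheta(T)=\sum_{i=0}^n\nabla_zL(\hat z,y^i;\pi^i)-\nabla_zL(\hat w;\rho,\lambda_1,\mu_1)-\nabla_zF_0(\hat w)-\nu\nabla H(\hat z).$$

(iv) *Multiplier condition:*
$$\nabla J(\hat y)+\nabla_yL(\hat w;\rho,\lambda_1,\mu_1)=0.$$

If $Y=\{\hat y\}$, the multipliers can be chosen so that (i), (ii) and (12) hold together with
$$\vartheta(T)=(\rho\lambda_2-\lambda_1)\nabla_zg(\hat w)+(\rho\mu_2-\mu_1)\nabla_zh(\hat w)-\nabla_zF_0(\hat w)-\nu\nabla H(\hat z).\tag{13}$$

We call (i), (ii), (12), (13) the *Benita–Mehlitz system*. It is the system of [5] with the maximum condition in place of its linearization.

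**Proof:** *Step 1: a primal inequality.* We show that there is $K\ge0$ with
$$c+\nabla J(\hat y)e+K\sigma(a,e)\ge0\quad\text{whenever }(a,c)\in\mathcal K,\ \nabla H(\hat z)a=0,\ (a,e)\in\mathcal L.\tag{14}$$

Fix such $a,c,e$, put $d:=(a,e)$, and let $\kappa>\sigma(d)$. Take $V$, $C$ and $(r_l)$ from the intermittent calmness assumed in (A) or (B), and put $\tau_l:=r_l/\kappa$. Lemma 2.3 applies at *every* small step size. It therefore gives admissible triples $(x_l,u_l,y_l)$ for the steps $\tau_l$. With $z_l:=x_l(T)$, Lemma 2.2 shows
$$(z_l,y_l)=\hat w+\tau_ld+o(\tau_l),\qquad Z(x_l,u_l,y_l)=\hat Z+\tau_l\big(c+\nabla J(\hat y)e\big)+o(\tau_l).$$
Apply Lemma 3.2. For large $l$ in the subsequence, $y_l''\in\Psi_{r_l}\cap V$.

In case (A), (11) gives $\Delta(z_l,y_l)\le(C+1)\kappa\tau_l$. Partial calmness then yields
$$c+\nabla J(\hat y)e+\eta(C+1)\kappa\ge0.$$
Letting $\kappa\downarrow\sigma(d)$ proves (14) with $K=\eta(C+1)$.

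In case (B), $y_l'\to\hat y$ and $(x_l,u_l,y_l')$ is feasible for (1). Local optimality and the strict differentiability in Lemma 2.2 give
$$\hat Z\le Z(x_l,u_l,y_l')=J(y_l'')+\tau_l\big(c+\nabla J(\hat y)e'\big)+o(\tau_l).$$
Since $J(y_l'')\le\hat Z+C\kappa\tau_l$, we get $c+\nabla J(\hat y)e'+C\kappa\ge0$.

Let $\pi:=(\rho,\lambda_1,\mu_1)$ come from a fixed solution of (12). From $d\in\mathcal L$ we have $\nabla L(\hat w;\pi)d\le\rho\nabla f(\hat w)d$. Together with (10), this gives
$$\nabla J(\hat y)(e'-e)=\nabla_yL(\hat w;\pi)(e-e')\le\sigma(d)|\pi|_1.$$
Letting $\kappa\downarrow\sigma(d)$ proves (14) with $K=C+|\pi|_1$.

*Step 2: multipliers.* Define
$$\omega(v_0,v_1,v_2):=\inf\big\{c+\nabla J(\hat y)e+K\sigma((a,e)+v_2)\big\},$$
where the infimum runs over all $(a,c)\in\mathcal K$ and $e\in\mathbb R^k$ with $\nabla H(\hat z)a+v_0=0$ and $(a,e)+v_1\in\mathcal L$.

This function is convex. By Lemma 2.3(i) it is nowhere $+\infty$, and $\omega(0)=0$ by (14). It is therefore finite everywhere and has a subgradient $(\nu,\xi,\zeta)$ at $0$. Thus, for all $(a,c)\in\mathcal K$, $e\in\mathbb R^k$, $d\in\mathcal L$ and $d'\in\mathbb R^{n+k}$,
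$$c+\nabla J(\hat y)e+K\sigma(d')\ge-\nu\nabla H(\hat z)a+\xi\big(d-(a,e)\big)+\zeta\big(d'-(a,e)\big).$$
Varying $d$, $d'$, $e$ and $(a,c)$ separately gives
$$\xi\in\mathcal L^\circ,\qquad\zeta\in K\operatorname{conv}\mathcal Z,\qquad\nabla J(\hat y)+\xi_y+\zeta_y=0,$$
$$c+b\,a\ge0\ \text{ on }\mathcal K,\qquad\text{where }b:=\nu\nabla H(\hat z)+\xi_z+\zeta_z.$$

Write $\xi=\lambda_1\nabla g(\hat w)+\mu_1\nabla h(\hat w)$ with $\lambda_1\ge0$ and $\lambda_1g(\hat w)=0$. Apply Carathéodory's theorem for cones to the vectors $(\pi_0,\nabla_zL(\hat z,y;\pi))\in\mathbb R^{n+1}$. This gives
$$\zeta=\rho\nabla f(\hat w)-\Big(\sum_{i=0}^n\nabla_zL(\hat z,y^i;\pi^i),\,0\Big),\qquad y^i\in Y,\quad\pi^i\in M(y^i),\quad\rho=\sum_i\pi^i_0.$$
Now (iv) follows. Let $\vartheta$ solve (3) for $(b,1)$. Then (i) and (iii) hold, and (6) gives (ii).

*Step 3: the case $Y=\{\hat y\}$.* Here $\pi:=\sum_i\pi^i\in M(\hat y)$. A KKT multiplier $\bar\pi$ exists, by Lemma 3.1(iii) in case (A) and by (12) in case (B). Add $\bar\pi$ to both $\pi$ and $(\rho,\lambda_1,\mu_1)$. This preserves (iii) and (iv) and makes $\rho=\pi_0$ positive. Writing $\pi=\rho(1,\lambda_2,\mu_2)$ gives (12) and (13). ∎

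**Remark 4.1.** Theorem 4.1 contains [5, Theorem 4.1]. Under the hypotheses there, the point is a partially calm local solution of some radius $\varepsilon>0$. It is regular by Lemma 2.1(ii). Inner semicontinuity makes $\{\hat y\}$ attracting, and the follower is intermittently calm on this set by Lemma 3.1(i). Hence the Benita–Mehlitz system is solvable. Lemma 2.1(i) supplies the linearized maximum condition and its multiplier $\lambda\in L^\infty$.

Case (B) leads to criteria that do not involve partial calmness.

**Theorem 4.2.** Let $(\hat x,\hat u,\hat y)$ be a regular local solution of radius $\varepsilon$, and let $\{\hat y\}$ be attracting.

(i) If $\hat y$ is sharp, then the Benita–Mehlitz system is solvable.

(ii) Suppose that:

- $J$, $f(\hat z,\cdot)$, $g(\hat z,\cdot)$ and $h(\hat z,\cdot)$ have Lipschitz gradients near $\hat y$;
- $|y-\hat y|^2=O(r)$ uniformly for $y\in\Psi_r\cap V$, where $V$ is some neighbourhood of $\hat y$;
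- some KKT multiplier $(1,\lambda,\mu)$ has $\lambda_i>0$ for all $i\in I$.

Then the Benita–Mehlitz system is solvable if and only if its finite-dimensional part (12) is solvable.

**Proof:** (i) By Lemma 3.1(iii),(iv), $J$ is intermittently calm and a KKT multiplier $\bar\pi$ exists. Since (9) has only the zero solution, Farkas' lemma gives $\pi\in\Pi(\hat y)$ with $\nabla J(\hat y)+\nabla_yL(\hat w;\pi)=0$. The multipliers $\pi+\bar\pi$ and $\bar\pi$ solve (12), so (B) holds.

(ii) Only the sufficiency of (12) needs proof. For small $r$ and $y\in\Psi_r\cap V$, Taylor's formula gives
$$\big(f(\hat z,y)-\varphi(\hat z)\big)+\sum_{i\in I}\lambda_ig_i(\hat z,y)+\mu h(\hat z,y)=O(r).$$
Each summand is bounded above by $O(r)$, so each is $O(r)$ in absolute value. In particular, $g_i(\hat z,y)=O(r)$ for $i\in I$. The last equation of (12) and Taylor's formula now give $J(y)-J(\hat y)=O(r)$. Hence (B) holds. ∎

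In the remaining examples, a *free leader* has $\dot x=u$, $x(0)=0$, $F_1=0$, and no constraints $G$, $H$. The reference point is the origin and $\varepsilon=\infty$. Conditions (U1)–(U4) and (R2) then hold, and the maximum condition means $\vartheta=0$.

**Example 4.1.** Consider the follower
$$y_3^2-y_1^2-y_2^2\to\min_y,\qquad y_1^2-y_2^2=z_1,\quad2y_1y_2=z_2,\quad z_3y_3=z_4$$
at $\hat w=0$. It is level bounded and $\Psi(0)=\{0\}$. It is intermittently calm, since $y_1^2+y_2^2\le\sqrt2\,r$ on $\Psi_r$. Condition (R1) holds because the constraint gradients with respect to $(z,y)$ are linearly independent. Thus the Benita–Mehlitz system is necessary at every partially calm solution with $(\hat z,\hat y)=0$ that satisfies (R2).

On the other hand, MFCQ with respect to $y$ and inner semicontinuity both fail. We have
$$\varphi(z)=(z_4/z_3)^2-|(z_1,z_2)|\quad\text{if }z_3\ne0,\qquad\varphi(z_1,z_2,0,0)=-|(z_1,z_2)|.$$
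So $\varphi$ is discontinuous at $0$, even relative to its domain, and has no Fréchet subgradient there.

**Example 4.2.** Take a free leader with $F_0(z,y)=y-z_1-z_2+|z|^2$ and the follower
$$(y-z_1-z_2)^2\to\min_y,\qquad z_2-y\le0,\quad y-z_2-2z_1\le0.$$
Here $\Psi(z)=\{z_1+z_2\}$ for $z_1\ge0$, and $\Psi(z)$ is empty otherwise. The origin is a global solution. At $z=(\tau,0)$ and $y=0$ we have
$$F_0+\eta\Delta=-\tau+(1+\eta)\tau^2<0\quad\text{for small }\tau>0.$$
Thus partial calmness fails, as do MFCQ and inner semicontinuity. The constraints are affine and $\hat y=0$ is unique and sharp, so Theorem 4.2(i) applies. One solution of the system is $\vartheta=0$, $\rho=1$, $\lambda_2=(1,1)$, $\lambda_1=(3/2,1/2)$.

## 5. Exactness of the lower level conditions

MFCQ cannot simply be deleted from [5, Theorem 4.1], even if KKT multipliers exist and the data are polynomial.

**Example 5.1.** Take a free leader with $F_0(z,y)=y^2-z_1$, and let the follower minimize $-y^2$ subject to $y^3-z_1y-z_2=0$. Then $\Psi$ is inner semicontinuous at the origin, and $(1,0)$ is a KKT multiplier.

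For $z_1>0$ the cubic has a real root of modulus at least $\sqrt{z_1}$. Hence $F_0+\Delta=-\varphi(z)-z_1\ge0$ for all $z$, and the origin is a regular, partially calm solution. However, the first component of (13) reads $0=1$.

We now identify all programs for which such a failure is possible. Fix a program
$$f^\circ(y)\to\min_y,\qquad g^\circ(y)\le0,\qquad h^\circ(y)=0\tag{15}$$
with $C^1$ data and a global solution $\hat y$. Assume that its set $\Psi_r$ is bounded for some $r>0$. An *embedding* of (15) is a problem (1), (2) with a regular local solution $(\hat x,\hat u,\hat y)$ of some radius, such that (2) is level bounded and coincides with (15) at $z=\hat z$.

**Theorem 5.1.**

(a) The Benita–Mehlitz system is solvable for every partially calm embedding if and only if $\hat y$ is the only solution of (15) and (15) is intermittently calm on $\{\hat y\}$.

(b) The Benita–Mehlitz system is solvable for every embedding if and only if $\hat y$ is the only solution of (15) and is sharp.

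**Proof:** Uniqueness and level boundedness make $\{\hat y\}$ attracting. The "if" parts therefore follow from Theorems 4.1 and 4.2(i).

For the converses, normalize $\hat y=0$ and $f^\circ(0)=0$. We use a free leader with final state $z=(\tau,b)\in\mathbb R\times\mathbb R^{p+q}$. Our embeddings will have three properties:

- $\nabla_b(g,h)(\hat w)$ is the negative identity matrix, so (R1) holds;
- $(f,g,h)(z,\cdot)$ converges uniformly to the data of (15) as $z\to0$, so (2) is level bounded;
- $\partial_\tau(g,h)(\hat w)=0$ and $\partial_\tau F_0(\hat w)=-1$.

Since the maximum condition forces $\vartheta=0$, the last property contradicts the $\tau$-component of (13). It remains to construct such embeddings.

*Case 1: (15) has a solution $y'\ne0$.* Choose a smooth $\chi:\mathbb R^k\to[0,1]$ with $\chi=1$ near $0$ and $\chi(y')=0$. Put
$$f:=f^\circ-\tau(1-\chi),\qquad(g,h):=(g^\circ,h^\circ)-\chi b,\qquad F_0:=-\tau-f^\circ.$$
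Then $y'\in\Gamma(z)$ for all $z$, so $\varphi(z)\le-\tau$. Near $\hat w$ this gives $F_0+\Delta\ge0$. The origin is therefore a partially calm local solution, which settles this case for both (a) and (b).

*Case 2: the solution is unique but not sharp.* By Lemma 3.1(iv), this includes the case in which (15) is not intermittently calm. Put $\gamma:=1$ if (15) is not intermittently calm, and $\gamma:=0$ otherwise. We construct an embedding that is partially calm if $\gamma=1$. The idea is to copy the data from a small ball around $0$ to a nearby ball, with a lower objective value.

*Step 1: choice of the balls.* Let $\tau_l:=2^{-l}$, and let $e$ be a unit vector satisfying (9). If $\gamma=0$, put $\bar y_l:=0$.

If $\gamma=1$, then for each $M>0$ and all large $l$, the set $\Psi_{\tau_l/M}$ contains a point with $f^\circ\le-3\tau_l$. A diagonal argument gives
$$r_l=o(\tau_l),\qquad\bar y_l\in\Psi_{r_l},\qquad f^\circ(\bar y_l)\le-3\tau_l.$$
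Uniqueness and the boundedness of $\Psi_r$ imply $\bar y_l\to0$.

Let $\Theta:=(f^\circ,(g_i^\circ)_{i\in I},h^\circ)$, so that $\Theta(0)=0$. Put
$$\omega_l:=\max\{\|\nabla\Theta(y)-\nabla\Theta(0)\|\mid|y|\le|\bar y_l|+\sqrt{\tau_l}\}.$$
Then $\omega_l\to0$. Choose $M_l\to\infty$ with $M_l\le M_{l+1}\le2M_l$ and $M_l(\omega_l+\sqrt{\tau_l})\to0$. The radii $R_l:=M_l\tau_l$ satisfy
$$R_l/2\le R_{l+1}\le R_l,\qquad\tau_l=o(R_l),\qquad R_l=o(\sqrt{\tau_l}),\qquad\omega_lR_l=o(\tau_l).$$

Choose recursively $y_l$ among the three points $\bar y_l+13jR_le$, $j=0,1,2$, such that
$$|y_l|>4R_l,\qquad|y_l-y_{l-1}|>6R_l.$$
This is possible because each requirement excludes at most one candidate. The closed ball $B_l$ with centre $y_l$ and radius $2R_l$ is then disjoint from $B_{l-1}$ and from $\{|y|\le2R_l\}$.

We have $\Theta(y_l)=\Theta(\bar y_l)+13jR_l\nabla\Theta(0)e+o(\tau_l)$. By (9), it follows that
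$$f^\circ(y_l)\le-3\gamma\tau_l+o(\tau_l),\qquad g_i^\circ(y_l)\le o(\tau_l)\ \ (i\in I),\qquad h^\circ(y_l)=o(\tau_l).$$
Define
$$m_l:=\big(\min\{f^\circ(y_l),0\}-\tau_l^2,\ \ (\min\{g_i^\circ(y_l),0\})_{i\in I},\ \ 0\big).$$
Then $m_l-\Theta(y_l)=o(\tau_l)$. The first component $m_l^0$ is negative, and $m_l^0\le-2\tau_l$ for large $l$ if $\gamma=1$.

*Step 2: the follower.* On $B_l$ put
$$D_l(y):=\Theta(y-y_l)+m_l-\Theta(y).$$
For large $l$ we have $\|\nabla D_l\|\le2\omega_l$ on $B_l$. Together with $D_l(y_l)=o(\tau_l)$, this gives $\sup_{B_l}|D_l|=o(\tau_l)$.

Choose smooth cutoff functions $\chi$ and $\psi$. Let $\chi=1$ on $[1,2]$, with support in $(3/4,3)$. Let $\psi=1$ on the closed unit ball, with support in $\{|y|<2\}$. For a large $l_0$, define
$$S(\tau,y):=\sum_{l\ge l_0}\chi(\tau/\tau_l)\,\psi\big((y-y_l)/R_l\big)\,D_l(y).$$
The summands have pairwise disjoint supports: consecutive ones are separated in $y$, and all others in $\tau$. The $l$-th summand is $o(\tau_l)$. Its $\tau$-derivative is $o(1)$, and its $y$-derivative is $o(\tau_l/R_l)+O(\omega_l)$. Hence the series converges in $C^1$. Since $S=0$ for $\tau\le0$, its derivative vanishes at $\tau=0$.

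Obtain $(f,g,h)$ from $(f^\circ,g^\circ,h^\circ)$ by adding $S$ to the components collected in $\Theta$ and subtracting $b$ from the constraints.

Let $\tau\in[\tau_l,2\tau_l]$ and $|y|\le R_l$, with $l$ large. Only the summands $l-1$, $l$, $l+1$ can be nonzero at this $\tau$. By the choice of the balls,
$$S(\tau,y)=0,\qquad\Theta(y_l+y)+S(\tau,y_l+y)=\Theta(y)+m_l.$$
The constraints with $i\notin I$ remain inactive near $\hat w$. Consequently, for small $z$ with $\tau\in[\tau_l,2\tau_l]$,
$$y\in\Gamma(z),\ |y|\le R_l\quad\Longrightarrow\quad y_l+y\in\Gamma(z)\ \text{ and }\ \Delta(z,y)\ge-m_l^0>0.\tag{16}$$

*Step 3: the leader.* For $s\ge0$ put
$$\beta(s):=\sup_{l\ge l_0}\frac4{M_l}\min\Big\{1,\frac{2s}{R_l}\Big\},\qquad\theta(y):=\int_0^{|y|}\beta(s)\,ds.$$
Since $4/M_l\to0$, the function $\beta$ is continuous, and $\beta(0)=0$. Thus $\theta$ is a nonnegative $C^1$ function with $\theta(0)=0$. Integrating over $[R_l/2,R_l]$ shows that $\theta(y)\ge2\tau_l$ whenever $|y|\ge R_l$. Set
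$$F_0(z,y):=\theta(y)-\tau.$$

Let $(z,y)\in\operatorname{graph}(\Gamma)$ be close to $\hat w$ with $F_0(z,y)<0$. Then $\tau\in[\tau_l,2\tau_l]$ for some large $l$. Moreover $\theta(y)<2\tau_l$, so $|y|<R_l$. By (16), $y\notin\Psi(z)$. Hence the origin is a local solution, which proves (b).

If $\gamma=1$, then (16) also gives $\Delta(z,y)\ge2\tau_l\ge\tau$. Hence $F_0+\Delta\ge0$ on $\operatorname{graph}(\Gamma)$ near $\hat w$. The solution is partially calm, which proves (a). ∎

**Remark 5.1.** Like MFCQ, the Abadie and Guignard constraint qualifications concern only the program at $\hat z$. Neither can replace intermittent calmness. Consider
$$y_2^2-y_1^3+|y|^4\to\min_y,\qquad(y_1^3-y_2^2)^3\le0.$$
The origin is the unique solution. The tangent cone and the linearized cone there both equal $\mathbb R^2$, so both qualifications hold. However, the point $(r^{1/9},0)\in\Psi_r$ has objective value $-r^{1/3}+r^{4/9}$, so the program is not intermittently calm. By Theorem 5.1(a), it has a partially calm embedding for which the Benita–Mehlitz system has no solution.
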